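\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\setlist[enumerate]{label=\textup{(\roman*)}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cT}{\mathcal T}
\newcommand{\cX}{\mathcal X}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title{Dominated Backward Semigroups Are Generated by Stochastic Hamilton--Jacobi--Bellman--Isaacs Equations with Jumps}
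\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper proves a converse to the dynamic programming principle for jump diffusions with random coefficients. In the filtration of a Brownian motion and a Poisson random measure of finite intensity, we consider time-consistent families of operators on bounded Lipschitz random fields. We impose a domination condition, which is an abstract form of the moment estimates for stochastic equations with bounded Lipschitz coefficients. These families are shown to be in order-preserving bijection with the stochastic Hamilton--Jacobi--Bellman--Isaacs (HJBI) equations with jumps that have bounded Lipschitz dynamics and Lipschitz costs. Each family is the limit of the upper values of time-discretized zero-sum games. No convexity, ellipticity, or continuity in time or in the sample point is assumed. The main step is a convergence theorem for consistent dominated schemes, obtained by projecting onto finitely many noise variables and applying a comparison estimate that does not depend on their number.
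\end{abstract}

\section{Introduction}

When the coefficients of a control problem are random, its value function is a random field. The associated Hamilton--Jacobi--Bellman (HJB) equation is then a backward stochastic partial differential equation, introduced by Peng \cite{P92}. For recursive costs, the link between the problem and the equation is the backward semigroup \cite{P97}, which sends a terminal field to the value field at an earlier time. Liang and Meng \cite{LM} follow this route for jump diffusions, passing from moment estimates and dynamic programming to a nonlocal stochastic HJB equation. We ask whether the control problem can be removed from this argument. Does every time-consistent evaluation of random fields that obeys the moment estimates come from such an equation? Does the equation determine the evaluation?

Work on stochastic HJB equations starts from given coefficients. Sobolev and classical solutions are studied in \cite{P92} and, with jumps, by Meng, Dong, Shen and Tang \cite{MDST}. Qiu \cite{Q18} introduced viscosity solutions based on semimartingale test fields, Qiu and Zhang \cite{QZ} treated games, and \cite{LM} added jumps. The uniqueness statements of these three papers require a deterministic diffusion coefficient. Qiu \cite{Q26} recently removed this requirement for Bellman equations in a Brownian filtration, by an argument that uses the underlying control problem. Convergence theorems for monotone schemes exist for path-dependent equations, under continuity assumptions in the path; see Ren and Tan \cite{RT}.

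The converse question has been answered in two extreme cases. When there is no space variable, Coquet, Hu, M\'emin and Peng \cite{CHMP} and Peng \cite{P04} proved that a dominated time-consistent evaluation solves a backward stochastic differential equation (BSDE). Royer \cite{Roy} extended this to jumps, and Cohen \cite{Coh} to general filtrations. When there is no randomness, monotone semigroups with a sufficiently regular local generator give viscosity solutions of parabolic equations; see Lions and Nisio \cite{LN}, Alvarez, Guichard, Lions and Morel \cite{AGLM}, and Biton \cite{Bit}. Min--max representations of deterministic Hamiltonians appear in \cite{ES,Kat,GS}.

Neither method covers random fields. The scalar theory rests on a Doob--Meyer decomposition, but a Lipschitz field such as $V(t,x)=v(x-W_t)$ need not be a semimartingale. The deterministic theory identifies a semigroup through a comparison principle. Here the Hamiltonian is not known in advance. It is only measurable in $(t,\omega)$, it may be degenerate and nonconvex, and it depends nonlinearly on the spatial derivative of the martingale integrand and on the whole post-jump field.

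We make three contributions, for a finite L\'evy measure and bounded Lipschitz fields. First, every backward semigroup satisfying the domination condition of Definition~\ref{def:dom} has a predictable generator of Isaacs form. Second, any two consistent sequences of dominated schemes have the same limit. This is a Barles--Souganidis theorem \cite{BS} for stochastic HJBI equations with jumps, and it shows that the generator determines the semigroup. Third, every Isaacs Hamiltonian in the class of Definition~\ref{def:ham} generates such a semigroup, as a limit of discrete games. Theorem~\ref{thm:main} collects these results. They extend the representation theorems of \cite{CHMP,P04} from BSDEs to fully nonlinear backward stochastic integro-partial differential equations.

Several tools are borrowed. The generator is built by Young's sewing argument \cite{You}, in a conditional form related to \cite{Le}. Approximating the noise by finitely many variables, and paying for the error with a scalar backward equation, comes from \cite{Q18} and is also used in \cite{LM}. We use half-relaxed limits \cite{BS}, the theorem on sums \cite{CIL}, a convex change of unknown of the kind used in \cite{Kob}, and discrete games in the spirit of \cite{FS}. The two steps particular to this paper are the projection of a scheme by essential suprema over the unrecorded noise, and a comparison estimate that absorbs quadratic errors in the martingale integrand and its derivative.

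Section~2 gives the definitions and the main theorem. Section~3 contains the preliminary estimates. Section~4 constructs the equation and relates it to classical solutions and to the problem of \cite{LM}. Section~5 proves comparison, uniqueness and existence. Two lemmas used there are proved in the appendices.

\section{Preliminaries and Notation}

\subsection{Probability Space and Driving Processes}

Fix $T>0$. Let $W$ be a $d$-dimensional Brownian motion, and let $\mu$ be an independent Poisson random measure on $[0,T]\times E$ with intensity $dt\,\nu(de)$. The space $E$ is standard Borel and $\nu(E)<\infty$. The cases $d=0$ and $\nu=0$ are allowed. We write $(\cF_t)$ for the augmented natural filtration and $\E_s=\E[\,\cdot\,|\cF_s]$.

The representation uses auxiliary noise. Let $\bar W$ be an independent Brownian motion in $\R^{2n}$. Attaching independent uniform variables to the points of $\mu$ gives a Poisson measure $\bar\mu$ with mark space $\bar E=E\times[0,1]$ and characteristic measure $\bar\nu=\nu\otimes\mathrm{Leb}$. The filtration of $(W,\bar W,\bar\mu)$ is called the enlarged filtration. Unless stated otherwise, predictability refers to $(\cF_t)$.

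When a time step $[s,t]$ is fixed, we put $h=t-s$ and $w=W_t-W_s$. We let $\#$ be the number of jumps in $(s,t]$ and $O=\{\#=0\}$. On $O^c$, the mark of the first of these jumps is denoted by $\mathsf e$.

Fix $L\ge1$. Constants $C$ depend only on $L,T,n,d,\nu(E)$ unless stated otherwise. A \emph{tilt} is a triple $\mathsf t=(c,\theta,\varrho)$ with $c\in\R$, $\theta\in\R^d$, $|c|,|\theta|\le L$, and $\varrho:\bar E\to[L^{-1},L]$ measurable. A process of tilts, predictable in the enlarged filtration, defines a weight
\begin{equation}\label{eq:Gamma}
d\Gamma_r=\Gamma_{r-}\Big(c_r\,dr+\theta_r\cdot dW_r+\int_{\bar E}(\varrho_r-1)\,(d\bar\mu-d\bar\nu\,dr)\Big),\qquad\Gamma_s=1 .
\end{equation}
For $a\in L^2(\cF_t)$, set $\cE_{s,t}[a]=\esssup_\Gamma\E_s[\Gamma_ta]$. By the comparison theorem for BSDEs with jumps \cite{Roy,QS}, this is the value at time $s$ of the BSDE with terminal value $a$ and driver
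\[
L|y|+L|z|+\int_E(Lk^+-L^{-1}k^--k)\,d\nu .
\]
Thus $\cE$ is monotone, sublinear and time-consistent, and $\cE_{s,t}[\one_{\mathsf B}a]=\one_{\mathsf B}\cE_{s,t}[a]$ for $\mathsf B\in\cF_s$. We omit the indices when the step is clear.

\begin{lemma}\label{lem:E}
The following estimates hold on every step.
\begin{enumerate}
\item $\|\cE[a]\|_{L^2}\le(1+Ch)\|a\|_{L^2}$ and $|\cE[a]-\E_sa|\le C\sqrt h\,(\E_sa^2)^{1/2}$.
\item $\cE[\one_{O^c}]\le Ch$ and $\cE\big[|w|^3+\one_{O^c}(|w|+|w|^2)+(\#-1)^+\big]\le Ch^{3/2}$.
\item If $y\in\R$, $z\in\R^d$, a symmetric matrix $B$ and a measurable $k:E\to\R$ are bounded by $R$, then
\[
\cE\big[y+z\cdot w+\tfrac12Bw\cdot w+\one_{O^c}k(\mathsf e)\big]\le y+h\Big(L|y|+L|z|+\tfrac12\tr B+\sup_\varrho\int\varrho k\,d\bar\nu\Big)+CRh^{3/2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from $\E_s\Gamma_t^2\le1+Ch$ and $\E_s|\Gamma_t-1|^2\le Ch$. Write $\Gamma_t=\exp(\int_s^tc\,dr)\,d\mathbb Q/d\PP$. Under $\mathbb Q$, the process $W$ is a Brownian motion plus a drift bounded by $L$, and $\bar\mu$ has intensity $\varrho\bar\nu$. Part (ii) follows by bounding $\one_{O^c}$ by $\#$ and conditioning at each jump time. For (iii), replace $\one_{O^c}k(\mathsf e)$ by $\int_s^t\!\int k\,d\mu$, at a cost controlled by (ii), and estimate the four terms separately under $\mathbb Q$.
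\end{proof}

\subsection{Random Fields, Jets and Test Fields}

For $v:\R^n\to\R$, let $\|v\|$ be the larger of its supremum norm and its Lipschitz constant. Let $\cX_t$ be the space of $\cF_t\otimes\mathcal B(\R^n)$-measurable fields $U$ with $\|U\|:=\esssup_\omega\|U(\omega,\cdot)\|<\infty$. Let $\Psi$ be the space of measurable $\psi:E\times\R^n\to\R$ with $\|\psi\|:=\sup_e\|\psi(e,\cdot)\|<\infty$. It is separable for the seminorm given by
\[
[\psi]^2=\int_E\sup_x\frac{|\psi(e,x)|^2}{1+|x|^2}\,\nu(de).
\]
A \emph{jet} is an element
\[
J=(y,p,A,z,Q,\psi)\in\mathcal J:=\R\times\R^n\times\mathbb S^n\times\R^d\times\R^{n\times d}\times\Psi .
\]
We write $|J|_0$ for the Euclidean norm of the first five components, and $|J|=|J|_0+\|\psi\|$. The space $\R^n\times\mathcal J$ carries the pseudometric $|x-x'|+|J-J'|_0+[\psi-\psi']$.

A \emph{test pair} is $(\varphi,\psi)\in C_b^3(\R^n\times\R^d)\times\Psi$, with norm $\|\varphi\|_{C^3}+\|\psi\|$. Its \emph{test field} on $[s,t]$ and its \emph{jet at $x$} are
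\begin{equation}\label{eq:test}
\Phi_{s,t}(\cdot)=\one_O\,\varphi(\cdot,w)+\one_{O^c}\,\psi(\mathsf e,\cdot),\qquad
J=\big((\varphi,D_x\varphi,D^2_{xx}\varphi,D_w\varphi,D^2_{xw}\varphi)(x,0),\ \psi\big).
\end{equation}

\subsection{Dominated Backward Semigroups}

Put $\delta=\delta(x,x')=|x-x'|\wedge1$.

\begin{definition}\label{def:dom}
A map $S:\cX_t\to\cX_s$ is \emph{dominated}, with constant $L$, if $|S0|\le Lh$ and the following holds. Let $U,U'\in\cX_t$, $a\in L^2(\cF_t)$, $x,x',p,q\in\R^n$ and $\lambda,\kappa,\vartheta\ge0$. If almost surely, for all $\xi,\xi'\in\R^n$,
\begin{equation}\label{eq:D1}
U(x+\xi)-U'(x'+\xi')\le a+p\cdot(\xi-\xi')+q\cdot\xi'+\lambda|\xi-\xi'|^2+\kappa|\xi'|^2+\vartheta\one_O(|\xi|^3+|\xi'|^3),
\end{equation}
then almost surely
\begin{equation}\label{eq:D2}
SU(x)-SU'(x')\le\cE_{s,t}[a]+Lh\big(|x-x'|+|p|\delta+|q|+\lambda\delta^2+\kappa+\vartheta\sqrt h\big).
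\end{equation}
A \emph{dominated backward semigroup} is a family $(\cT_{s,t})_{0\le s\le t\le T}$ of such maps, with a common constant, such that $\cT_{t,t}$ is the identity and $\cT_{r,s}\cT_{s,t}=\cT_{r,t}$.
\end{definition}

\begin{remark}
No state process appears in this definition. To read it, think of $\xi$ and $\xi'$ as the increments of two trajectories started at $x$ and $x'$. The linear and quadratic terms encode the usual bounds on the first two moments of $\xi-\xi'$ and $\xi'$. The cubic term says that there are no jumps other than those triggered by $\mu$. Without a space variable, the implication reduces to $SU-SU'\le\cE[U-U']$, which is the type of domination used in \cite{CHMP,P04,Roy}.
\end{remark}

\subsection{Isaacs Hamiltonians}

A \emph{motion} is a triple $\chi=(b,\Sigma,g)$ with $b\in\R^n$, $\Sigma=(\sigma,\bar\sigma)\in\R^{n\times d}\times\R^{n\times2n}$ and $g\in L^2(\bar\nu;\R^n)$. Its size $|\chi|$ is the largest of the three norms. A tilt and a motion define the linear operator
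\[
\cL^{\mathsf t,\chi}(x,J)=cy+\theta\cdot z+b\cdot p+\tfrac12\tr(\Sigma\Sigma^\top A)+\tr(\sigma^\top Q)+\int_{\bar E}\varrho\,\big[\psi(e,x+g)-y-g\cdot p\big]\,d\bar\nu .
\]

\begin{definition}\label{def:ham}
An \emph{Isaacs Hamiltonian}, with constant $L$, is a function
\[
F(t,\omega,x,J)=\inf_\alpha\sup_\beta\big\{\cL^{\mathsf t^{\alpha\beta}(t,\omega),\,\chi^{\alpha\beta}(t,\omega,x)}(x,J)+f^{\alpha\beta}(t,\omega,x)\big\}
\]
with countable index sets and predictable coefficients, such that for all $(t,\omega)$
\[
|\chi^{\alpha\beta}(x)|\le L,\quad|\chi^{\alpha\beta}(x)-\chi^{\alpha\beta}(x')|\le L\delta,\quad|f^{\alpha\beta}(x)-f^{\alpha\beta}(x')|\le L|x-x'|,\quad|F(x,0)|\le L .
\]
\end{definition}

Both definitions remain satisfied when $L$ is increased. The stochastic HJBI equation associated with $F$ is
\begin{equation}\label{eq:HJBI}
-dV=F\big(t,x,V,DV,D^2V,Z,DZ,V+K\big)\,dt-Z\cdot dW-\int_EK\,\mu(dt,de).
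\end{equation}
The last argument of $F$ is the post-jump field $(e,x')\mapsto V(t-,x')+K(t,e,x')$. Compensating $\mu$ gives the form used in \cite{LM,MDST}.

\begin{definition}
We say that $F$ \emph{generates} $\cT$ if there is a constant $C_1$ such that, for all $s<t$, all $x$, and all test pairs of norm at most $R$, where $R\ge1$,
\begin{equation}\label{eq:gen}
\Big|\cT_{s,t}\Phi_{s,t}(x)-\varphi(x,0)-\E_s\int_s^t\big(F(r,x,J)+\tfrac12\Delta_w\varphi(x,0)\big)\,dr\Big|\le C_1R\,(t-s)^{3/2}\quad\text{a.s.}
\end{equation}
\end{definition}

Proposition~\ref{prop:classical} below shows that the smooth orbits of $\cT$ are then exactly the smooth solutions of \eqref{eq:HJBI}.

\subsection{The Representation Theorem}

\begin{theorem}\label{thm:main}
Let $\nu(E)<\infty$.
\begin{enumerate}
\item Every dominated backward semigroup is generated by an Isaacs Hamiltonian, which is unique up to a $dt\otimes d\PP$-null set.
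\item Every Isaacs Hamiltonian generates exactly one dominated backward semigroup. It is the limit in probability, as the mesh tends to zero, of the upper values of the discrete games of Section~\ref{sec:game}.
\item Let $F$ and $F'$ generate $\cT$ and $\cT'$. Then $F\le F'$ almost everywhere if and only if $\cT_{s,t}U\le\cT'_{s,t}U$ for all $s\le t$ and $U\in\cX_t$.
\item Let $F^m$ and $F$ be Isaacs Hamiltonians with a common constant. If $F^m(\cdot,x,J)\to F(\cdot,x,J)$ in $dt\otimes d\PP$-measure for each $(x,J)$, then $\cT^m_{s,t}U(x)\to\cT_{s,t}U(x)$ in probability for all $s\le t$, $U\in\cX_t$ and $x$.
\end{enumerate}
\end{theorem}

Part (i) is proved in Section~\ref{sec:generator}, and the other parts in Section~\ref{sec:end}.

\section{Preliminary Estimates}

\subsection{First Consequences of Domination}

\begin{lemma}\label{lem:basic}
Let $S$ be dominated on $[s,t]$.
\begin{enumerate}
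\item If \eqref{eq:D1} holds on an event $\mathsf B\in\cF_s$, then \eqref{eq:D2} holds on $\mathsf B$.
\item Let $q$ be bounded and $\cF_s$-measurable. If $(U-U')(x+\xi)\le a+q\cdot\xi+\kappa|\xi|^2$ for all $\xi$ on $\mathsf B\in\cF_s$, then $SU(x)-SU'(x)\le\cE[a]+Lh(|q|+\kappa)$ on $\mathsf B$.
\item $\|SU\|\le(1+Ch)\|U\|+Ch$.
\item If $\tilde S$ is a product of dominated maps over consecutive steps that cover $[s,t]$, then $|\tilde SU(x)-\E_sU(x)|\le C(1+\|U\|)\sqrt{t-s}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Add $\eps$ to $\lambda$ and $\kappa$, and add a large multiple of $\one_{\mathsf B^c}$ to $a$. Then \eqref{eq:D1} holds almost surely. Let $\eps\to0$.

(ii) For constant $q$, use $U(x+\xi)\le U(x+\xi')+\lambda|\xi-\xi'|^2+\|U\|^2/\lambda$, apply (i) with $x'=x$, and let $\lambda\to\infty$. For general $q$, approximate it uniformly by finitely valued variables and use $|\xi|\le1+|\xi|^2$.

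(iii) The supremum bound follows from (ii) and $|S0|\le Lh$. For $r=|x-x'|>0$,
\[
|x-x'+\xi-\xi'|\le r+r^{-1}(x-x')\cdot(\xi-\xi')+(2r)^{-1}|\xi-\xi'|^2 .
\]
Multiply by $\|U\|$ and apply \eqref{eq:D2} with $U'=U$.

(iv) Suppose $U\le a+\kappa|\cdot-x|^2$. Applying (ii) at each point, with $U'=0$, gives on one step
\[
SU\le\cE[a]+(1+Ch)\kappa|\cdot-x|^2+C(1+\kappa)h .
\]
Iterate from $a=U(x)+\|U\|\sqrt{t-s}$ and $\kappa=\|U\|/\sqrt{t-s}$, and use Lemma~\ref{lem:E}(i). The lower bound is symmetric.
\end{proof}

By (ii), $S$ is monotone, it is local on events of $\cF_s$, and $|SU-SU'|\le\cE[\sup_x|U-U'|]$. Estimates for test fields with deterministic parameters therefore extend to $\cF_s$-measurable parameters, by approximation with countably valued ones. We call this \emph{freezing}.

\subsection{An Inequality between Two Jets}

Define
\begin{equation}\label{eq:M}
\cM(x,J;x',J')=L|x-x'|+\sup_{\mathsf t,\ |\chi|\le L,\ |\tilde\chi|\le L}\big\{\cL^{\mathsf t,\chi+\delta\tilde\chi}(x,J)-\cL^{\mathsf t,\chi}(x',J')\big\}.
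\end{equation}
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:Mbound}
|\cM(x,J;x',J')|\le C(1+|J|)|x-x'|+C|J-J'|_0+C(1+|x'|)[\psi-\psi'] .
\end{equation}
The last term may be replaced by $C\int\sup_x|\psi-\psi'|\,d\nu$. The same estimates show that $\cM$ is continuous on sets where $|x|,|x'|,|J|,|J'|$ are bounded.

For a dominated map $S$ and a test pair, put
\[
\mathcal D_S(x;\varphi,\psi)=h^{-1}\big(S\Phi_{s,t}(x)-\varphi(x,0)\big)-\tfrac12\Delta_w\varphi(x,0).
\]
The next lemma recovers diffusion and jump coefficients from domination, by duality.

\begin{lemma}\label{lem:two}
Let $(\varphi,\psi)$ and $(\varphi',\psi')$ be test pairs of norm at most $R$, where $R\ge1$, with jets $J$ at $x$ and $J'$ at $x'$. Then
\[
\mathcal D_S(x;\varphi,\psi)-\mathcal D_S(x';\varphi',\psi')\le\cM(x,J;x',J')+CR\sqrt h\quad\text{a.s.}
\]
\end{lemma}

\begin{proof}
We assume $\delta>0$. If $\delta=0$, run the proof with a small positive number in its place and let that number tend to zero.

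\textbf{Step 1: The diffusion part.} Put
\[
\mathsf q(\xi,\xi',w)=\tfrac12A\xi\cdot\xi+\xi\cdot Qw-\tfrac12A'\xi'\cdot\xi'-\xi'\cdot Q'w .
\]
Let $w_1,\dots,w_d$ be the standard basis of $\R^d$, and let $w_j=0$ for $j>d$. Writing $\Sigma_j$ for the columns of $\Sigma$, we have
\begin{equation}\label{eq:columns}
\sum_j\mathsf q(\Sigma_j,\Sigma'_j,w_j)=\tfrac12\tr(\Sigma\Sigma^\top A)+\tr(\sigma^\top Q)-\tfrac12\tr(\Sigma'\Sigma'^\top A')-\tr(\sigma'^\top Q').
\end{equation}
Let $\Delta_1\le CR$ be the supremum of \eqref{eq:columns} subject to $|\Sigma-\Sigma'|^2\le L\delta^2$ and $|\Sigma'|^2\le L$.

The objective and the constraints are linear in the matrix $\sum_j(\Sigma_j,\Sigma'_j,w_j)^{\otimes2}$. Because there are $2n$ auxiliary columns, these matrices fill the convex set of nonnegative matrices with last diagonal block $I_d$. The point $\Sigma=\Sigma'=0$ is strictly feasible. Hence there are Lagrange multipliers $\lambda_1,\kappa_1\ge0$ such that $\hat{\mathsf q}=\mathsf q-\lambda_1|\xi-\xi'|^2-\kappa_1|\xi'|^2$ satisfies
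\[
\sum_j\hat{\mathsf q}(\Sigma_j,\Sigma'_j,w_j)\le\Delta_1-L(\lambda_1\delta^2+\kappa_1)\quad\text{for all }\Sigma,\Sigma' .
\]
Thus $\hat{\mathsf q}(\cdot,\cdot,0)\le0$, and each $\hat{\mathsf q}(\cdot,\cdot,w_j)$ is bounded above. It follows that $\sup_{\xi,\xi'}\hat{\mathsf q}(\xi,\xi',w)=\frac12\tilde Bw\cdot w$ for a matrix $\tilde B\ge0$ with
\begin{equation}\label{eq:dual1}
\tfrac12\tr\tilde B+L(\lambda_1\delta^2+\kappa_1)\le\Delta_1 .
\end{equation}
In particular $|\tilde B|\le CR$.

\textbf{Step 2: The jump part.} This step is omitted if $\nu=0$. Put
\[
\mathsf j(e,\xi,\xi')=\psi(e,x+\xi)-y-p\cdot\xi-\psi'(e,x'+\xi')+y'+p'\cdot\xi' .
\]
Let $\Delta_2\le CR$ be the supremum of $\int\varrho\,\mathsf j(e,g,g')\,d\bar\nu$ over $(\varrho,g,g')$, subject to $\int\varrho|g-g'|^2d\bar\nu\le L\delta^2$ and $\int\varrho|g'|^2d\bar\nu\le L$. The joint range of these three integrals is convex, since two triples can be placed on complementary subintervals of $[0,1]$. The choice $g=g'=0$ is strictly feasible. So there are again multipliers $\lambda_2,\kappa_2\ge0$. Define
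\[
k(e)=\sup_{\xi,\xi'}\big\{\mathsf j(e,\xi,\xi')-\lambda_2|\xi-\xi'|^2-\kappa_2|\xi'|^2\big\}.
\]
The supremum may be taken over a countable set. Using finitely valued $g,g'$ and monotone convergence, we obtain
\begin{equation}\label{eq:dual2}
\sup_\varrho\int\varrho k\,d\bar\nu+L(\lambda_2\delta^2+\kappa_2)\le\Delta_2 .
\end{equation}
Moreover $k\ge-4R$ and $k(e)\le k(e')+4R$ for all $e,e'$. Hence $|k|\le CR$.

\textbf{Step 3: Domination.} Let $B$ and $B'$ be the Hessians in $w$ of $\varphi$ at $(x,0)$ and of $\varphi'$ at $(x',0)$. Use Taylor's formula and Step 1 on $O$, and Step 2 on $O^c$. The two test fields then satisfy \eqref{eq:D1} with the vector $p$, with $q=p-p'$, $\lambda=\lambda_1+\lambda_2$, $\kappa=\kappa_1+\kappa_2$, $\vartheta=CR$, and with
\[
a=y-y'+(z-z')\cdot w+\tfrac12(B-B'+\tilde B)w\cdot w+\one_{O^c}k(\mathsf e)+CR\big(|w|^3+\one_{O^c}(|w|+|w|^2)\big).
\]
By \eqref{eq:D2}, Lemma~\ref{lem:E}, \eqref{eq:dual1} and \eqref{eq:dual2}, the difference in the statement is at most
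\[
L\big(|x-x'|+|y-y'|+|z-z'|+|p|\delta+|p-p'|\big)+\Delta_1+\Delta_2+CR\sqrt h .
\]
The supremum in \eqref{eq:M} splits into separate suprema over $c$, $\theta$, the drifts, the diffusion matrices and the jump data. Since $L\ge1$ and $\varrho\ge L^{-1}$, it includes all competitors in $\Delta_1$ and $\Delta_2$. This proves the lemma.
\end{proof}

For each $(x,J)$, fix a test pair with jet $J$ at $x$ and norm at most $C|J|$, by cutting off a polynomial. Let $F_S(x,J)$ be the value of $\mathcal D_S$ on this pair. Comparison with the zero pair gives
\begin{equation}\label{eq:FS}
|F_S(x,J)|\le C(1+|J|).
\end{equation}

\subsection{Moment Estimates for Coupled Trajectories}

The following lemma is how domination is verified in examples.

\begin{lemma}\label{lem:moments}
Let $X$ and $X'$ start from $x$ and $x'$ at time $s$ and have the form
\[
dX=b\,dr+\Sigma\,d(W,\bar W)+\int g\,(d\bar\mu-d\bar\nu\,dr),
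\]
with motions predictable in the enlarged filtration. Suppose that the motions have size at most $C_0$ and differ at time $r$ by at most $C_0\sup_{r'\le r}\delta(X_{r'},X'_{r'})$. Let $\Gamma$ be as in \eqref{eq:Gamma}. If \eqref{eq:D1} holds, then
\[
\E_s\Big[\Gamma_t\big(U(X_t)-U'(X'_t)\big)+C_0\int_s^t\Gamma_r\sup_{r'\le r}|X_{r'}-X'_{r'}|\,dr\Big]
\]
is bounded by the right side of \eqref{eq:D2}, with $L$ replaced by a constant depending only on $C_0,L,T,n,d,\nu(E)$.
\end{lemma}

\begin{proof}
Put $\xi=X-x$ and $\xi'=X'-x'$, and pass to the measure $\mathbb Q$ from the proof of Lemma~\ref{lem:E}. The drifts change by $\sigma\theta+\int(\varrho-1)g\,d\bar\nu$, which preserves the hypotheses up to a constant. The Doob and Gronwall inequalities give
\[
\E_s^{\mathbb Q}\sup_{[s,t]}|\xi-\xi'|^2\le Ch\delta^2,\qquad|\E^{\mathbb Q}_s(\xi_t-\xi'_t)|\le Ch\delta,\qquad|\E_s^{\mathbb Q}\xi'_t|+\E_s^{\mathbb Q}|\xi'_t|^2\le Ch .
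\]
On $O$, the processes $\xi$ and $\xi'$ agree with continuous It\^o processes with bounded coefficients. Hence $\E_s^{\mathbb Q}[\one_O(|\xi_t|^3+|\xi'_t|^3)]\le Ch^{3/2}$. Insert $(\xi_t,\xi'_t)$ in \eqref{eq:D1}, and use $\exp\int c\,dr=1+\mathcal O(h)$ and $\E_s[\Gamma_ta]\le\cE[a]$.
\end{proof}

\section{The Stochastic HJBI Equation with Jumps}

\subsection{A Canonical Form of the Hamiltonian}

Let $\mathfrak G$ be the convex set of functions $G:\R^n\times\mathcal J\to\R$ satisfying
\begin{equation}\label{eq:structure}
|G(x,0)|\le L,\qquad G(x,J)-G(x',J')\le\cM(x,J;x',J').
\end{equation}
Its elements are nondecreasing in $\psi$, they satisfy $|G|\le C(1+|J|)$, and they are equicontinuous by \eqref{eq:Mbound}. An Isaacs Hamiltonian with constant $L$ is a predictable process with values in $\mathfrak G$.

To prove the converse, fix a countable set $\mathbb A$ of points $\alpha=(x_\alpha,J_\alpha)$. We require that it contain $\mathbb Q^n\times\{0\}$ and meet each set $\{|x|+|J|\le R\}$, $R\in\mathbb N$, in a dense subset. Fix also a countable dense set $\mathbb B$ of the triples $\beta=(\mathsf t,\chi,\tilde\chi)$ in \eqref{eq:M}, using the $L^2$ topology for functions on $\bar E$. For a predictable $\mathfrak G$-valued process $F$, put $\mathsf t^{\alpha\beta}=\mathsf t$ and
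\begin{equation}\label{eq:canonical}
\chi^{\alpha\beta}(x)=\chi+\delta(x,x_\alpha)\tilde\chi,\qquad f^{\alpha\beta}(t,x)=F(t,\alpha)-\cL^{\mathsf t,\chi}(\alpha)+L|x-x_\alpha| .
\end{equation}
Then
\begin{equation}\label{eq:minmax}
\inf_{\mathbb A}\sup_{\mathbb B}\big\{\cL^{\mathsf t,\chi^{\alpha\beta}(x)}(x,J)+f^{\alpha\beta}(t,x)\big\}=\inf_{\mathbb A}\big\{F(t,\alpha)+\cM(x,J;\alpha)\big\}=F(t,x,J).
\end{equation}
In the last equality, ``$\ge$'' is \eqref{eq:structure}, and ``$\le$'' follows by letting $\alpha\to(x,J)$. So $F$ is an Isaacs Hamiltonian with constant $2L$.

\subsection{Existence of the Generator}\label{sec:generator}

Fix $x$ and a test pair of norm at most $R$, where $R\ge1$. Put $I_{s,t}=\cT_{s,t}\Phi_{s,t}(x)-\varphi(x,0)$. Lemma~\ref{lem:two} gives $|I_{s,t}|\le CR(t-s)$.

\begin{lemma}\label{lem:sew}
Let $s=t_0<\dots<t_m=t$. Suppose that the maps $\cT_{t_i,t_j}$ are dominated and satisfy the semigroup identity at these times. Then
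\[
\Big|I_{s,t}-\sum_i\E_sI_{t_i,t_{i+1}}\Big|\le CR(t-s)^{3/2}.
\]
\end{lemma}

\begin{proof}
First take three times $s<r<t$, and let $h=t-s$. Put $U=\cT_{r,t}\Phi_{s,t}$ and $w'=W_r-W_s$. Let $O'$ be the event that there is no jump in $(s,r]$.

On $O'$, the field $\Phi_{s,t}$ is the test field on $[r,t]$ of the pair $(\varphi(\cdot,w'+\cdot),\psi)$. Compare this pair at $x+\xi$ with $(\varphi,\psi)$ at $x$, in both orders. Freezing, Lemma~\ref{lem:two} and \eqref{eq:Mbound} give
\[
|U(x+\xi)-\varphi(x+\xi,w')-I_{r,t}|\le CRh\big(|\xi|+|w'|+\sqrt h\big)\quad\text{on }O'.
\]
Off $O'$, we have $\Phi_{s,t}=\Phi_{s,r}\in\cX_r$. There $|U-\Phi_{s,r}|\le CR\sqrt h$, by locality and Lemma~\ref{lem:basic}(iv). Altogether,
\[
|(U-\Phi_{s,r})(x+\xi)-I_{r,t}|\le CR\big(h^{3/2}+h|w'|+\sqrt h\,\one_{(O')^c}+\sqrt h\,|\xi|^2\big).
\]
Apply Lemma~\ref{lem:basic}(ii) on $[s,r]$, in both orders. Lemma~\ref{lem:E}(i) gives $\cE[\pm I_{r,t}]\le\pm\E_sI_{r,t}+CRh^{3/2}$. Therefore
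\[
|I_{s,t}-I_{s,r}-\E_sI_{r,t}|\le CRh^{3/2}.
\]

A partition into $j\ge2$ intervals has a point whose two neighbors are at distance at most $2(t-s)/(j-1)$. Removing it changes the sum in the statement by at most $CR(t-s)^{3/2}(j-1)^{-3/2}$. Remove the points one at a time and sum these bounds.
\end{proof}

For a partition $\pi$, let $\Pi_\pi$ replace a process on each $(t_i,t_{i+1}]$ by the $\cF_{t_i}$-conditional expectation of its time average over that interval. These maps are contractions on the predictable $L^2$ space. They converge strongly to the identity as the mesh $|\pi|$ tends to zero, since they do so on bounded continuous adapted processes.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
The predictable step processes with values $I_{t_i,t_{i+1}}/(t_{i+1}-t_i)$ are bounded. Along a subsequence of the dyadic partitions they converge weakly in $L^2$. Write the limit as $F(\cdot,x,J)+\frac12\Delta_w\varphi(x,0)$. Apply Lemma~\ref{lem:sew} to the partition of $[s,t]$ by dyadic points. The contributions of the two end intervals tend to zero, so the weak limit satisfies \eqref{eq:gen}.

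By \eqref{eq:gen}, the step process with values $\mathcal D_{\cT_{t_i,t_{i+1}}}(x;\varphi,\psi)$ is within $CR|\pi|^{1/2}$ of $\Pi_\pi F(\cdot,x,J)$. It therefore converges strongly to $F(\cdot,x,J)$. Lemma~\ref{lem:two} now shows that this limit depends only on $(x,J)$, and that \eqref{eq:structure} holds almost everywhere for each fixed pair of arguments.

Outside one predictable null set, \eqref{eq:structure} holds for all arguments in $\mathbb A$. There we extend $F$ by continuity to an element of $\mathfrak G$. On the null set we use any fixed element of $\mathfrak G$. By \eqref{eq:Mbound}, the extension is a version of each $F(\cdot,x,J)$. By \eqref{eq:minmax}, it is an Isaacs Hamiltonian. The strong convergence above also gives uniqueness.
\end{proof}

\subsection{Classical Solutions}

Let $\mathbb H$ be a separable Hilbert space continuously embedded in $C_b^3(\R^n)$, for example $\R\oplus H^m(\R^n)$ with $m>3+n/2$.

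\begin{proposition}\label{prop:classical}
Let the Isaacs Hamiltonian $F$ generate a dominated backward semigroup $\cT$. Let $V$ be a bounded adapted $\mathbb H$-valued process with
\[
-dV=\Xi\,dt-Z\cdot dW-\int_EK\,\mu(dt,de),
\]
where $\Xi$, $Z$ and $K$ are predictable and bounded in $\mathbb H$. Put
\[
\mathcal R=F(t,x,V,DV,D^2V,Z,DZ,V+K)-\Xi .
\]
Then $\cT_{s,t}V_t\le V_s$ for all $s\le t$ if and only if $\mathcal R\le0$ almost everywhere. The same holds with both inequalities reversed. In particular, $V$ is an orbit of $\cT$ if and only if it solves \eqref{eq:HJBI}.
\end{proposition}

\begin{proof}
Constants here also depend on the bounds for $V,\Xi,Z,K$. On a step $[s,t]$, let $\bar Z$ and $\bar K$ be the $\cF_s$-conditional time averages of $Z$ and $K$. Put
\[
\mathsf o^2=h^{-1}\E_s\int_s^t\Big(\|Z-\bar Z\|_{\mathbb H}^2+\int\|K-\bar K\|_{\mathbb H}^2\,d\nu\Big)dr,\qquad\mathsf M=\int_s^t(Z-\bar Z)\cdot dW .
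\]
Let $\Phi$ be the test field of the pair $(V_s+\bar Z\cdot\mathsf c(w),\,V_s+\bar K)$, where $\mathsf c$ is smooth, compactly supported and equal to the identity near $0$. By Lemma~\ref{lem:E},
\[
\cE\Big[\sup_x\Big|V_t-\Phi+\int_s^t\Xi\,dr-\mathsf M\Big|\Big]\le Ch(\mathsf o+\sqrt h),\quad\cE[\pm\mathsf M(x)]\le Ch\,\mathsf o,\quad\cE\big[\|\mathsf M\|^2_{\mathbb H}\big]\le Ch(\mathsf o+\sqrt h).
\]
For $0<\kappa\le1$, the field $\mathsf M-\int_s^t\Xi\,dr$ changes between $x$ and $x+\xi$ by at most $\kappa|\xi|^2+C(\|\mathsf M\|_{\mathbb H}^2+h^2)/\kappa$. Apply Lemma~\ref{lem:basic}(ii) to $V_t$ and $\Phi$. Then use \eqref{eq:gen} with freezing, and the Lipschitz continuity of $F$ in the jet. This gives
\begin{equation}\label{eq:onestep}
\sup_x\Big|\cT_{s,t}V_t-V_s-\E_s\int_s^t\mathcal R\,dr\Big|\le Ch\big(\kappa+(\mathsf o+\sqrt h)/\kappa\big).
\end{equation}
The step process formed by $\mathsf o$ tends to zero in $L^2$ with the mesh.

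Suppose $\mathcal R\le0$. Chain \eqref{eq:onestep} over a partition, using $\cT(U+a)\le\cT U+\cE[a]$ and Lemma~\ref{lem:E}(i). Letting the mesh and then $\kappa$ tend to zero gives $\cT_{s,t}V_t\le V_s$. Conversely, this inequality and \eqref{eq:onestep} give $\Pi_\pi\mathcal R(\cdot,x)\le C\kappa+o(1)$ in $L^2$, so $\mathcal R\le0$. The reversed statement is symmetric.
\end{proof}

\subsection{The Recursive Control Problem}

Consider the problem of \cite{LM} with bounded data:
\begin{align*}
dX&=b(r,X,u)\,dr+\sigma(r,X,u)\,dW+\int_Eg(r,e,X_-,u)\,\tilde\mu(dr,de),&X_s&=x,\\
-dY&=f\Big(r,X,u,Y,Z,\int Kl\,d\nu\Big)dr-Z\cdot dW-\int_EK\,\tilde\mu(dr,de),&Y_t&=U(X_t).
\end{align*}
Here $\tilde\mu$ is the compensated measure, and controls are predictable with values in a compact metric space. The coefficients are predictable and continuous in $u$. We assume that $b$, $\sigma$ and $g$ are bounded and uniformly Lipschitz in $x$, where $g$ is viewed as $L^2(\nu)$-valued. The driver $f(r,x,u,y,z,k)$ is uniformly Lipschitz in $(x,y,z,k)$ and nondecreasing in $k$. Finally, $f(r,x,u,0,0,0)$ and $l\ge0$ are bounded.

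\begin{proposition}\label{prop:control}
Under these assumptions, $\cT_{s,t}U(x)=\essinf_uY_s$ is a dominated backward semigroup. Its generator is $\inf_u\mathsf H(r,x,J,u)$, where
\begin{align*}
\mathsf H={}&b\cdot p+\tfrac12\tr(\sigma\sigma^\top A)+\tr(\sigma^\top Q)+\int[\psi(e,x+g)-y-g\cdot p]\,d\nu\\
&+f\Big(r,x,u,y,z+\sigma^\top p,\int[\psi(e,x+g)-y]\,l\,d\nu\Big).
\end{align*}
\end{proposition}

\begin{proof}
Use the same control from $x$ and from $x'$, and linearize the difference of the two BSDEs. This produces a weight \eqref{eq:Gamma} for some $L$, and Lemma~\ref{lem:moments} gives domination. The semigroup identity is the dynamic programming principle \cite[Theorem~3.6]{LM}.

Let $U=\Phi_{s,t}$, and let $\tau$ be the first jump time after $s$. Put $\tilde Y_r=\varphi(X_r,W_r-W_s)$ for $r<\tau$ and $\tilde Y_r=\psi(\mathsf e,X_\tau)$ for $r\ge\tau$. By It\^o's formula, the sum of the drift of $\tilde Y$ and the driver evaluated along $\tilde Y$ equals
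\[
\mathsf H(r,x,J,u_r)+\tfrac12\Delta_w\varphi(x,0)+R\,\mathcal O\big(|X_r-x|+|W_r-W_s|+\one_{\{r>\tau\}}\big).
\]
Also $|U(X_t)-\tilde Y_t|\le R\one_{\{\tau\le t\}}|X_t-X_\tau|$. Linearizing the equation for $Y-\tilde Y$ gives, uniformly in the control,
\[
Y_s=\varphi(x,0)+\E_s\int_s^t\big(\mathsf H(r,x,J,u_r)+\tfrac12\Delta_w\varphi(x,0)\big)\,dr+\mathcal O(Rh^{3/2}).
\]
Predictable near-minimizers of $\mathsf H$ can be chosen from a countable dense set of control values. This gives \eqref{eq:gen}.
\end{proof}

\section{Comparison, Uniqueness and Existence}

\subsection{Comparison of Consistent Schemes}

A \emph{scheme} is a partition $\pi=\{t_i\}$ of $[0,T]$ together with dominated maps $S_i:\cX_{t_{i+1}}\to\cX_{t_i}$. We write $S_{t_i,t_j}=S_i\cdots S_{j-1}$. A sequence of schemes with a common constant and with mesh tending to zero is \emph{consistent} with $F$ if, for every $(x,J)$,
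\[
\sum_iF_{S_i}(x,J)\,\one_{(t_i,t_{i+1}]}\longrightarrow F(\cdot,x,J)\quad\text{in }L^2(dt\otimes d\PP).
\]

\begin{theorem}\label{thm:compare}
Let $F$ and $F'$ be Isaacs Hamiltonians with $F\le F'$ almost everywhere. Let $(S^m)$ and $(S'^m)$ be sequences of schemes consistent with $F$ and $F'$, respectively. If $s$ belongs to all their partitions, then for all $U\in\cX_T$ and $x\in\R^n$,
\[
\lim_{m\to\infty}\E\big(S^m_{s,T}U(x)-S'^m_{s,T}U(x)\big)^+=0 .
\]
\end{theorem}

Take $L$ large enough for all these objects. By Lemma~\ref{lem:basic}(iii), all fields $S^m_{t_i,T}U$ and $S'^m_{t_i,T}U$ have norm at most some $M\ge1$. In this subsection and in the appendices, $C$ may also depend on $M$.

Put $\varpi(x,J)=1+|x|^2+|J|_0^2$. For a finite partition $\mathscr A$ of $E$, let $\mathcal K(\mathscr A)$ be the set of $(x,J)$ for which $\psi$ is $\mathscr A$-measurable in $e$ and $\|\psi\|\le M$. The sublevel sets of $\varpi$ in $\mathcal K(\mathscr A)$ are compact. By the Arzel\`a--Ascoli theorem, $\mathfrak G$ is totally bounded for the seminorm
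\[
\|G\|_{\mathscr A}=\sup_{\mathcal K(\mathscr A)}|G|/\varpi .
\]
Likewise, $\mathcal B_M=\{v:\|v\|\le M\}$ is totally bounded for $\|v\|_*=\sup_x|v(x)|/(1+|x|^2)$.

A \emph{finite noise model} consists of an integer $K$, finite partitions $\mathscr A_0,\dots,\mathscr A_K$ of $E$, a polynomial map $\varsigma:[0,T]\to\R^{d'\times d}$, and a function $\jmath(t,k,e)\in\R^{d'}$ that is affine in $t$ and $\mathscr A_k$-measurable in $e$. It defines the processes
\[
N_t=K\wedge\mu((0,t]\times E),\qquad H_t=\int_0^t\varsigma\,dW+\int_0^t\!\int_E\jmath(r,N_{r-},e)\,\mu(dr,de).
\]
We write $k^+=(k+1)\wedge K$. A \emph{mixture} is a function of $(t,\eta,k)\in[0,T]\times\R^{d'}\times\{0,\dots,K\}$ that is a convex combination of finitely many fixed elements, with uniformly continuous weights.

\begin{lemma}\label{lem:approx}
For every $\eps'>0$ there are a finite noise model, a mixture $G(t,\eta,k)\in\mathfrak G$ and a mixture $\zeta(\eta,k)\in\mathcal B_M$ such that
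\[
\E\int_0^T\|F(t)-G(t,H_t,N_t)\|^2_{\mathscr A_{N_t}}\,dt+\E\|U-\zeta(H_T,N_T)\|_*^2\le\eps'^2 .
\]
\end{lemma}

The proof is in Appendix~\ref{app:A}.

Let $u(t,x,\eta,k)$ be a function that belongs to $\mathcal B_M$ in the variable $x$. Let $(\mathsf a,P,\mathbf X)$ be a parabolic superjet or subjet of $u$ in the sense of \cite{CIL}. Here $\mathsf a$ is the time component, and $P$ and $\mathbf X$ refer to $(x,\eta)$. We associate with it
\begin{equation}\label{eq:reduced}
\begin{gathered}
J=(u,P_x,\mathbf X_{xx},\varsigma^\top P_\eta,\mathbf X_{x\eta}\varsigma,\psi),\qquad B=\varsigma^\top\mathbf X_{\eta\eta}\varsigma,\\
\psi(e,\cdot)=u\big(t,\cdot,\eta+\jmath(t,k,e),k^+\big).
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:det}
There are $C$ and $\eps_0>0$, depending only on $L,M,T,n,d,\nu(E)$, with the following property. Let $0<\eps\le\eps_0$ and $\gamma=\eps^5$. Take any finite noise model and any mixtures $G\in\mathfrak G$ and $\zeta\in\mathcal B_M$. Let $\bar u$ be upper semicontinuous and $\underline v$ lower semicontinuous, both belonging to $\mathcal B_M$ in $x$. Assume that for $0<t<T$,
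\begin{align}
\mathsf a+\tfrac12\tr B+G(t,\eta,k)(x,J)&\ge-\gamma\varpi(x,J)&&\text{for superjets of $\bar u$ where $\bar u>-M$},\label{eq:sub}\\
\mathsf a+\tfrac12\tr B+G(t,\eta,k)(x,J)&\le\gamma\varpi(x,J)&&\text{for subjets of $\underline v$ where $\underline v<M$}.\label{eq:super}
\end{align}
Assume also that $\bar u\le\zeta+\gamma(1+|x|^2)$ and $\underline v\ge\zeta-\gamma(1+|x|^2)$ at $t=T$. Then
\[
\bar u-\underline v\le C\eps(1+|x|^2)\quad\text{for }0<t\le T .
\]
\end{lemma}

The proof is in Appendix~\ref{app:B}. What matters is that $C$ and $\gamma$ do not depend on the noise model or on the mixtures, so these can be chosen after $\gamma$.

Inequalities \eqref{eq:sub} and \eqref{eq:super} pass to the closures of the semijets. Indeed, along a convergent sequence of points, upper semicontinuity and the Lipschitz bound give $[(\psi_j-\psi)^+]\to0$ for $\bar u$, and $G$ is continuous and nondecreasing in $\psi$. The case of $\underline v$ is symmetric. For the same reason, it suffices to check the inequalities on smooth test functions with a strict extremum.

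\begin{proof}[Proof of Theorem~\ref{thm:compare}]
Fix $\eps\le\eps_0$, let $\gamma=\eps^5$, and apply Lemma~\ref{lem:approx} with $\eps'=\gamma^2\eps$. Write $u_i=S^m_{t_i,T}U$ and $h_i=t_{i+1}-t_i$, suppressing $m$.

\textbf{Step 1: A scalar process that absorbs the errors.} On $\{N_{t_i}=k\}$, define
\[
r_i=\esssup_{(x,J)\in\mathcal K(\mathscr A_k)}\big(F_{S_i}(x,J)-G(t_i,H_{t_i},k)(x,J)-\gamma\varpi(x,J)\big)^+ ,
\]
the essential supremum of a family of random variables. By \eqref{eq:FS}, only the compact set $\{\varpi\le C\gamma^{-2}\}$ contributes. By Lemma~\ref{lem:two}, the functions $F_{S_i}$ are equicontinuous on this set up to an error $\mathcal O(\sqrt{h_i})$. Using a finite net, we see that the convergence in the definition of consistency is uniform on it. Also, $(t_i,H_{t_i},N_{t_i})\to(t,H_t,N_t)$ almost everywhere, for $t\in(t_i,t_{i+1}]$. Hence
\[
\limsup_m\sum_ih_i\|r_i\|_{L^2}\le C\gamma^{-2}\eps'=C\eps .
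\]
At the last point of the partition, set
\[
Y=\sup_x\big(|U-\zeta(H_T,N_T)|(x)-\gamma(1+|x|^2)\big)^+ .
\]
Its $L^2$ norm is at most $2M\gamma^{-1}\eps'$. At earlier points, set $Y_i=\cE[Y_{i+1}]+h_ir_i$. Then $Y_i\ge0$, and Lemma~\ref{lem:E}(i) gives
\begin{equation}\label{eq:Y}
\limsup_m\max_i\|Y_i\|_{L^2}\le C\eps .
\end{equation}

\textbf{Step 2: Projection.} Define the deterministic function
\[
\hat u^m(t_i,x,\eta,k)=(-M)\vee\lim_{\rho\downarrow0}\ \esssup_{\{|H_{t_i}-\eta|<\rho,\ N_{t_i}=k\}}\big(u_i(x)-Y_i\big).
\]
The essential supremum is now over $\omega$, and it equals $-\infty$ on a null event. This function is upper semicontinuous and belongs to $\mathcal B_M$ in $x$. Using rational $x$ and a countable base of $\R^{d'}$, we get
\begin{equation}\label{eq:proj}
u_i\le\hat u^m(t_i,\cdot,H_{t_i},N_{t_i})+Y_i\quad\text{a.s.}
\end{equation}
Let $\bar u(t,x,\eta,k)$ be the upper limit of $\hat u^m(t_i,x,\eta',k)$ as $m\to\infty$, $t_i\to t$ and $\eta'\to\eta$. It is upper semicontinuous and belongs to $\mathcal B_M$ in $x$.

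\textbf{Step 3: The function $\bar u$ satisfies \eqref{eq:sub}.} Fix $k$. Let $\bar u(\cdot,k)-\phi$ have a strict global maximum, equal to zero, at $(\hat t,\hat x,\hat\eta)$, where $0<\hat t<T$ and $\bar u>-M$. We may assume that $\phi\in C_b^\infty$ and that $\phi\ge M+1$ outside a compact set. Along a subsequence, $\hat u^m(\cdot,k)-\phi$ has global maxima $c_m\to0$ at points $(t_i,x_m,\eta_m)\to(\hat t,\hat x,\hat\eta)$, and $\hat u^m>-M$ at these points. Put $h=h_i$. By the definition of $\hat u^m$, the event
\[
\mathsf B=\big\{|H_{t_i}-\eta_m|<h^2,\ N_{t_i}=k,\ u_i(x_m)-Y_i\ge\phi(t_i,x_m,\eta_m)+c_m-h^2\big\}\in\cF_{t_i}
\]
has positive probability. Let $\psi$ be given by \eqref{eq:reduced} for $\bar u$ at $(\hat t,\hat\eta,k)$, and put $\varphi_m(x,w)=\phi(t_i,x,\eta_m+\varsigma(t_i)w)$. Let $\Phi$ be the test field of $(\varphi_m,\psi)$ on $[t_i,t_{i+1}]$, and let $J_m$ be its jet at $x_m$. Then $(x_m,J_m)\in\mathcal K(\mathscr A_k)$.

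Fix $\kappa>0$. There is $\rho>0$ such that, for large $m$ and all $e$ and $\xi$,
\[
\hat u^m(t,x_m+\xi,\eta,k^+)\le\psi(e,x_m+\xi)+\kappa(1+|\xi|^2)\quad\text{if }|t-\hat t|+|\eta-\hat\eta-\jmath(\hat t,k,e)|\le\rho .
\]
This follows from the definition of $\bar u$, because $\jmath(\hat t,k,\cdot)$ takes finitely many values, the functions are uniformly Lipschitz in $x$, and only the range $\kappa|\xi|^2\le2M$ matters.

Now apply \eqref{eq:proj} at time $t_{i+1}$. On $O$, use $\hat u^m\le\phi+c_m$. If there is exactly one jump and $|\int_{t_i}^{t_{i+1}}\varsigma\,dW|\le\rho/2$, use the last display. In the remaining case, use $\hat u^m\le M$. For large $m$, we obtain on $\mathsf B$, for all $\xi$,
\[
(u_{i+1}-\Phi)(x_m+\xi)\le Y_{i+1}+c_m+h\,\partial_t\phi(t_i,x_m,\eta_m)+\kappa|\xi|^2+\mathsf r .
\]
Here, with a constant $C'$ independent of $m$,
\[
\mathsf r=2\kappa\one_{O^c}+C'\Big(h^2+h|w|+\Big|\int_{t_i}^{t_{i+1}}(\varsigma-\varsigma(t_i))\,dW\Big|+\one_{O^c}|w|+(\#-1)^+\Big).
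\]
Lemma~\ref{lem:E} gives $\cE[\mathsf r]\le C\kappa h+o(h)$. Since $c_m\to0$, we also have $\cE[c_m+h\partial_t\phi]=c_m+h\partial_t\phi+o(h)$. Lemmas~\ref{lem:basic}(ii) and~\ref{lem:two} therefore give, on $\mathsf B$,
\begin{align*}
u_i(x_m)\le{}&\phi(t_i,x_m,\eta_m)+c_m+\cE[Y_{i+1}]\\
&+h\big(\partial_t\phi+\tfrac12\Delta_w\varphi_m(x_m,0)+F_{S_i}(x_m,J_m)+C\kappa\big)+o(h),
\end{align*}
where $o(h)$ is deterministic. Combine this with the definitions of $\mathsf B$, $Y_i$ and $r_i$, and divide by $h$:
\[
0\le\partial_t\phi+\tfrac12\Delta_w\varphi_m(x_m,0)+G(t_i,\eta_m,k)(x_m,J_m)+\gamma\varpi(x_m,J_m)+C\kappa+o(1).
\]
Letting $m\to\infty$ and then $\kappa\to0$ proves \eqref{eq:sub}.

\textbf{Step 4: The terminal condition.} Let $\phi(x,\eta,k)$ be bounded and smooth, with bounded derivatives, and suppose $\phi\ge M\wedge(\zeta+\gamma(1+|x|^2))$. At time $T$ we have $U\le Y+\phi(\cdot,H_T,N_T)$. By Taylor's formula, $\phi(x+\xi,H_{t_{i+1}},N_{t_{i+1}})$ is at most
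\[
\phi+D_x\phi\cdot\xi+D_\eta\phi\cdot\int_{t_i}^{t_{i+1}}\varsigma\,dW+C'\Big(|\xi|^2+\Big|\int_{t_i}^{t_{i+1}}\varsigma\,dW\Big|^2+\one_{O^c}\Big),
\]
where $\phi$ and its derivatives are evaluated at $(x,H_{t_i},N_{t_i})$. Lemma~\ref{lem:basic}(ii) with $U'=0$, Lemma~\ref{lem:E}, and backward induction give
\[
u_i\le Y_i+\phi(\cdot,H_{t_i},N_{t_i})+C''(T-t_i),
\]
with $C''$ independent of $m$. Thus $\bar u(T,\cdot)\le\phi$. Taking the infimum over such $\phi$ gives $\bar u(T,\cdot)\le\zeta+\gamma(1+|x|^2)$.

\textbf{Step 5: Conclusion.} Repeat Steps 1--4 for $v_i=S'^m_{t_i,T}U$, with the same $G$ and $\zeta$ and with all inequalities reversed. The error terms are now formed from $(G-F_{S'_i}-\gamma\varpi)^+$. Since $F'\ge F$, the resulting process $Y'$ satisfies \eqref{eq:Y}. Essential infima of $v_i+Y'_i$ produce a function $\underline v$ as in Lemma~\ref{lem:det}. Hence $\bar u-\underline v\le C\eps(1+|x|^2)$ for $t>0$.

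Let $s_m$ and $s'_m$ be points of the two partitions that tend to some $t>0$. Almost surely, $(H,N)$ is continuous at $t$. By \eqref{eq:proj}, its analogue for $v$, \eqref{eq:Y} and the reverse Fatou lemma,
\[
\limsup_m\E\big(S^m_{s_m,T}U(x)-S'^m_{s'_m,T}U(x)\big)^+\le C\eps(1+|x|^2).
\]
As $\eps$ is arbitrary, this upper limit is zero. That proves the theorem for $s>0$. For $s=0$, Lemma~\ref{lem:basic}(iv) then bounds the upper limit in the theorem by $C\sqrt t$, and we let $t\downarrow0$.
\end{proof}

\subsection{Discrete Games and Existence}\label{sec:game}

Let $F$ be an Isaacs Hamiltonian, written in the canonical form \eqref{eq:canonical}. On a step $[s,t]$, the minimizer announces $\alpha\in\mathbb A$ and the maximizer answers with $\beta\in\mathbb B$. Let $(c,\theta,\varrho)$ be the tilt in $\beta$, let $\Gamma^\beta$ be its weight, and let $(b,\Sigma,g)=\chi^{\alpha\beta}(x)$. The state moves from $x$ to
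\[
X^{\alpha\beta}=x+\Big(b-\sigma\theta-\int\varrho g\,d\bar\nu\Big)h+\sigma w+\bar\sigma(\bar W_t-\bar W_s)+\int_s^t\!\int_{\bar E}g\,d\bar\mu .
\]
The upper value of the step is
\begin{equation}\label{eq:game}
SU(x)=\inf_{\alpha\in\mathbb A}\sup_{\beta\in\mathbb B}\E_s\Big[\Gamma^\beta_tU(X^{\alpha\beta})+\int_s^tf^{\alpha\beta}(r,x)\,dr\Big].
\end{equation}
We use regular conditional distributions, so that the expectations are Lipschitz in $x$, uniformly in the actions. For a partition $\pi$, the product $S^\pi_{s,t}$ of these maps is the upper value of the discrete game on $[s,t]$.

\begin{lemma}\label{lem:game}
The maps $S^\pi_{s,t}$, for $s,t\in\pi$, are dominated with a constant depending only on $L,T,n,d,\nu(E)$. They satisfy \eqref{eq:gen} with a constant independent of $\pi$.
\end{lemma}

\begin{proof}
Consider one step and fixed actions. Under the tilted measure, the jumps have intensity $\varrho\bar\nu$ and are independent of the Brownian motions, and $W$ has drift $\theta$. Use Taylor's formula on $O$, the Lipschitz continuity of $\psi$ on $\{\#=1\}$, and boundedness on $\{\#\ge2\}$. Uniformly in the actions, this gives
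\[
\E_s\big[\Gamma^\beta_t\Phi_{s,t}(X^{\alpha\beta})\big]=\varphi(x,0)+h\big(\cL^{\mathsf t,\chi^{\alpha\beta}(x)}(x,J)+\tfrac12\Delta_w\varphi(x,0)\big)+\mathcal O(Rh^{3/2}).
\]
The average $h^{-1}\E_s\int_s^tF\,dr$ satisfies \eqref{eq:structure}, so \eqref{eq:minmax} applies to it. This proves \eqref{eq:gen} for one step. It also gives $|S0|\le Lh$. Since $|SU-S0|\le e^{Lh}\esssup\sup_x|U|$, iteration gives $|S^\pi_{s,t}0|\le C(t-s)$.

Next compare the games with data $(x,U)$ and $(x',U')$. At each step, choose $\alpha$ nearly optimal in the second game. Choose $\beta$ to be a nearly optimal answer to this $\alpha$ in the first game, and use both actions in both games. The choices can be made measurably because $\mathbb A$ and $\mathbb B$ are countable. By induction, up to an arbitrarily small error,
\[
S^\pi_{s,t}U(x)-S^\pi_{s,t}U'(x')\le\E_s\Big[\Gamma_t\big(U(X_t)-U'(X'_t)\big)+L\sum_ih_i\Gamma_{t_i}|X_{t_i}-X'_{t_i}|\Big].
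\]
On the $i$th step, $\Gamma_{t_i}$ is at most $e^{LT}$ times the conditional expectation of $\Gamma_r$ at time $t_i$. The continuous-time interpolations of $X$ and $X'$ satisfy the hypotheses of Lemma~\ref{lem:moments}. That lemma proves domination.

Finally, apply Lemma~\ref{lem:sew} to the family $S^\pi$ and sum the one-step estimates. Since $\sum_ih_i^{3/2}\le(t-s)^{3/2}$, we obtain \eqref{eq:gen} for all $s,t\in\pi$.
\end{proof}

\subsection{Completion of the Proof}\label{sec:end}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)--(iv)]
We use Theorem~\ref{thm:compare} with any $t>0$ in place of $T$.

\textbf{Order and uniqueness.} By \eqref{eq:gen}, the restrictions of a semigroup to partitions with vanishing mesh are consistent with its generator. Their products do not depend on the partition. So $F\le F'$ implies $\cT\le\cT'$, by Theorem~\ref{thm:compare}. The converse follows from \eqref{eq:gen} and the convergence of $\Pi_\pi$. This proves (iii), and hence the uniqueness in (ii).

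\textbf{Existence.} By Lemma~\ref{lem:game}, every sequence of game schemes with vanishing mesh is consistent with $F$. Apply Theorem~\ref{thm:compare} to any two such sequences. It shows that $S^\pi_{s,t}U(x)$ is Cauchy in probability as $|\pi|\to0$, among partitions containing $s$ and $t$. The fields have bounded norm, so they converge locally uniformly in probability to a field $\cT_{s,t}U\in\cX_s$. Domination and \eqref{eq:gen} pass to the limit.

For $r<s<t$ in $\pi$ and $\kappa>0$, Lemma~\ref{lem:basic}(ii) gives
\[
\big|S^\pi_{r,t}U(x)-S^\pi_{r,s}\cT_{s,t}U(x)\big|\le\cE_{r,s}\Big[\sup_\xi\big(|S^\pi_{s,t}U-\cT_{s,t}U|(x+\xi)-\kappa|\xi|^2\big)^+\Big]+C\kappa .
\]
The first term tends to zero in $L^2$ with the mesh. Letting $\kappa\to0$ gives $\cT_{r,t}=\cT_{r,s}\cT_{s,t}$. This proves (ii).

\textbf{Stability.} By Lemma~\ref{lem:game}, the semigroups $\cT^m$ have common constants in Definition~\ref{def:dom} and in \eqref{eq:gen}. Restrict $\cT^m$ to a partition $\pi_m$ containing $s$ and $t$, with $|\pi_m|\to0$. Since $\Pi_{\pi_m}F^m(\cdot,x,J)\to F(\cdot,x,J)$ in $L^2$, these schemes are consistent with $F$. Applying Theorem~\ref{thm:compare} in both directions gives (iv).
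\end{proof}

\begin{corollary}
Let $(S^m)$ be a sequence of schemes consistent with an Isaacs Hamiltonian $F$, and let $\cT$ be the dominated semigroup generated by $F$. If $s$ belongs to all the partitions, then $S^m_{s,T}U\to\cT_{s,T}U$ locally uniformly in probability, for every $U\in\cX_T$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:compare} in both directions to $S^m$ and the restrictions of $\cT$, and use Lemma~\ref{lem:basic}(iii).
\end{proof}

\begin{remark}
The action sets, tilts and motions of the game \eqref{eq:game} are deterministic and depend only on $n,d,\nu,L$. The semigroup enters only through the running cost $F(t,\omega,\alpha)$. In particular, the value function in Proposition~\ref{prop:control}, whose diffusion and jump coefficients are random and controlled, is a limit of values of games in which only the costs have random coefficients.
\end{remark}

\begin{remark}
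The results do not cover an infinite L\'evy measure, or the unbounded coefficients allowed in \cite{LM,Q26}. The uniqueness proved here is among dominated semigroups and limits of consistent schemes. We make no assertion about arbitrary viscosity solutions in the senses of \cite{LM,Q18,Q26}.
\end{remark}

\appendix

\section{Finite-Dimensional Approximation of the Noise}\label{app:A}

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
Approximating $F$ requires a fine partition of the marks, but refining the partition strengthens the seminorm in which $F$ must be approximated. We avoid this circle by recording earlier jumps more finely than later ones.

The set $\mathfrak G$ is bounded in $\|\cdot\|_{\mathscr A}$, uniformly in $\mathscr A$. We may therefore choose $K\ge1$ so large that the event $\{N_T=K\}$ contributes at most $\eps'^2/2$, whatever the approximation. For $k=K$, take $\mathscr A_K$ trivial, $\jmath=0$, $\zeta=0$, and $G$ constant.

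Let $\mathscr A^{(j)}$ be increasing finite partitions that generate the Borel sets of $E$. Let $H^j_t$ be the vector that records the integrals $\int_0^tr^i\,dW_r$ for $0\le i\le j$. It also records, for each of the first $K$ jumps that has occurred by time $t$, its time and the indicator vector of the $\mathscr A^{(j)}$-cell containing its mark. Polynomials are dense in $L^2[0,t]$. Hence, on $\{N_t<K\}$, the $\sigma$-fields generated by $H_t^j$ increase to $\cF_t$, up to null sets.

Fix $k<K$ and a finite partition $\mathscr A$. By total boundedness, $F$ is uniformly close in $\|\cdot\|_{\mathscr A}$ to a finitely valued predictable process. Consider the vector of indicators of its values. By martingale convergence, it is approximated in $L^2$ on $\{N_t=k\}$ by measurable functions of $(t,H^j_t)$, and hence by bounded Lipschitz ones. Projecting these onto the simplex gives weights. Thus $F$ is approximated on $\{N_t=k\}$, in $L^2$ for $\|\cdot\|_{\mathscr A}$, by mixtures in $(t,H^j_t)$. The same argument applies to $U$ on $\{N_T<K\}$.

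We allow a squared error $\eps'^2/(2K+2)$ in each of the following choices. First choose $j_{K-1}$ sufficient for $U$. Then, for $k=K-1,\dots,0$, put $\mathscr A_k=\mathscr A^{(j_k)}$. Choose $j_{k-1}\ge j_k$ sufficient to approximate $F$ on $\{N_t=k\}$ in $\|\cdot\|_{\mathscr A_k}$.

Let $H$ record the integrals $\int_0^tr^i\,dW_r$ for $i\le j_{-1}$. For each $k<K$, let it also record the time of the $(k+1)$st jump and the indicator vector of its $\mathscr A_k$-cell. This is a finite noise model. On $\{N_t=k\}$, each past mark has been recorded with a partition at least as fine as $\mathscr A^{(j_{k-1})}$. So $H_t^{j_{k-1}}$ is a linear function of $H_t$ there. Similarly, $H_T^{j_{K-1}}$ is a linear function of $H_T$. All the chosen approximations are therefore mixtures in $(t,H_t,N_t)$.
\end{proof}

\section{Proof of the Dimension-Free Comparison Estimate}\label{app:B}

We use the following case of \cite[Theorem~8.3]{CIL}, with time reversed. Let $u_1$ and $-u_2$ be upper semicontinuous. Suppose that the time components of their superjets are locally bounded below whenever the other components are bounded. Suppose that $u_1(t,X)-u_2(t,X')-\lambda(t)|X-X'|^2$ has an interior maximum, where $\lambda>0$ is smooth. Then there are elements of the closed superjet of $u_1$ and the closed subjet of $u_2$ at that point with the following properties. Both gradients equal $2\lambda(X-X')$, the time components differ by $\lambda'|X-X'|^2$, and
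\begin{equation}\label{eq:sums}
-6\lambda I\le\begin{pmatrix}\mathbf X_1&0\\0&-\mathbf X_2\end{pmatrix}\le6\lambda\begin{pmatrix}I&-I\\-I&I\end{pmatrix}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:det}]
\textbf{Step 1: Removing the error $\gamma|z|^2$.} Put $\tilde u=\bar u+10\gamma\bar u^2$ and $\tilde v=\underline v-10\gamma\underline v^2$. For small $\gamma$, the factor $\mathsf s=1+20\gamma\bar u$ lies in $[\frac12,\frac32]$. The superjets of $\tilde u$ and $\bar u$ are related by
\[
\tilde{\mathsf a}=\mathsf s\,\mathsf a,\qquad\tilde P=\mathsf sP,\qquad\tilde{\mathbf X}=\mathsf s\mathbf X+20\gamma P\otimes P .
\]
In the notation \eqref{eq:reduced}, this gives
\[
\tilde{\mathsf a}+\tfrac12\tr\tilde B=\mathsf s\big(\mathsf a+\tfrac12\tr B\big)+10\gamma|z|^2 .
\]
Since $|y|,|p|,\|\psi\|\le M$, estimate \eqref{eq:Mbound} yields
\[
|\mathsf s\,G(x,J)-G(x,\tilde J)|\le C\gamma(1+|A|+|z|+|Q|).
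\]
Also $|A|\le2|\tilde A|+C$ and $|Q|\le2|\tilde Q|+C\gamma|z|$. So the term $10\gamma|z|^2$ absorbs all errors involving $z$, even if $\gamma$ is doubled in \eqref{eq:sub}. Dropping tildes on the jets, we find that the superjets of $\tilde u$, at points where $\bar u>-M$, satisfy
\begin{equation}\label{eq:sub2}
\mathsf a+\tfrac12\tr B+G(x,J)\ge-C\gamma\big(1+|x|^2+|A|^2+|Q|^2\big).
\end{equation}
The subjets of $\tilde v$, at points where $\underline v<M$, satisfy the opposite inequality with the opposite sign on the right.

\textbf{Step 2: Doubling the variables.} Let $\ell\ge1$ be a constant, to be fixed in Step 4 in terms of $L,M,T,n,d,\nu(E)$. The constants $C$ in Steps 2--4 are independent of $\ell$ until it is fixed, and $\eps_0$ is small in terms of $\ell$. For $\Lambda$ large and $\iota>0$ small, put
\[
\mathsf p=\eps^{-1}|x-x'|^2+\eps|x'|^2+\Lambda|\eta-\eta'|^2+\iota|\eta'|^2+\iota/t
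\]
and
\[
\mathsf m=\max\big\{e^{-\ell(T-t)}\big(\tilde u(t,x,\eta,k)-\tilde v(t,x',\eta',k)\big)-\mathsf p\big\}.
\]
The maximum is over all variables, including $k$. It suffices to show that $\mathsf m\le(M^2+2)\eps$ for all small $\iota$. Indeed, we may then take $x'=x$ and $\eta'=\eta$, let $\iota\to0$, and use $\bar u-\underline v\le\tilde u-\tilde v$.

Suppose that $\mathsf m>(M^2+2)\eps$, and consider a maximum point. There $|\eta-\eta'|^2\le4M/\Lambda$. Choose $\Lambda$, independently of $\iota$, so large that
\[
|\zeta(\eta,k)-\zeta(\eta',k)|\le\eps,\qquad|G(t,\eta,k)-G(t,\eta',k)|\le\gamma\varpi\quad\text{on }\mathcal K(\mathscr A_k).
\]
If $t=T$, the terminal conditions would give
\[
\mathsf m\le20\gamma M^2+M|x-x'|+\eps+\gamma(2+|x|^2+|x'|^2)-\eps^{-1}|x-x'|^2-\eps|x'|^2\le(M^2+2)\eps .
\]
Hence $t<T$. Moreover $\bar u-\underline v\ge\mathsf m-20\gamma M^2>0$ at this point, so $\bar u>-M$ and $\underline v<M$ there. By Step 1, both transformed inequalities hold with the same element $G=G(t,\eta,k)$ of $\mathfrak G$.

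Write
\[
\phi=e^{\ell(T-t)}(\mathsf m+\mathsf p),\qquad\lambda=e^{\ell(T-t)}/\eps,\qquad\kappa=e^{\ell(T-t)}\eps .
\]
Then $\tilde u-\tilde v\le\phi$ everywhere, with equality at the maximum point. Also
\begin{equation}\label{eq:phi}
\lambda|x-x'|^2+\kappa(1+|x'|^2)\le\phi .
\end{equation}
Rescale $\eta$ by $\sqrt{\Lambda\eps}$, and add to $\tilde v$ the terms of $\phi$ that involve only $(t,x',\eta')$. We can then apply \eqref{eq:sums}. The condition on time components follows from \eqref{eq:sub2} where $\bar u>-M$. Where $\bar u=-M$, the function is at its minimum, so every superjet has time component zero. The same reasoning applies to $\underline v$.

Let $C'$ denote constants that may depend on everything except $\iota$. We obtain $(\mathsf a,J,B)$ for $\tilde u$ and $(\mathsf a',J',B')$ for $\tilde v$ such that
\begin{equation}\label{eq:first}
\begin{gathered}
\mathsf a-\mathsf a'\le-\ell\phi,\qquad y-y'=\phi,\qquad p=2\lambda(x-x'),\qquad p-p'=2\kappa x',\\
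|z-z'|\le\phi+C'\iota,\qquad|A|+|A'|\le C\lambda .
\end{gathered}
\end{equation}
Test the matrix inequality on the vectors $(\xi,\varsigma w)$ and $(\xi',\varsigma w)$. Their $\eta$-components agree, so $\Lambda$ drops out. With $\mathsf q$ as in the proof of Lemma~\ref{lem:two},
\begin{equation}\label{eq:second}
\mathsf q(\xi,\xi',w)+\tfrac12(B-B')w\cdot w\le3\lambda|\xi-\xi'|^2+\kappa|\xi'|^2+C'\iota|w|^2 .
\end{equation}

\textbf{Step 3: A quadratic gain in $Q$ and $Q'$.} Let $D(\Sigma,\Sigma')$ be the expression \eqref{eq:columns} plus $\frac12\tr(B-B')$. Summing \eqref{eq:second} over columns gives, for all matrices $\Sigma$ and $\Sigma'$,
\begin{equation}\label{eq:Dall}
D(\Sigma,\Sigma')\le3\lambda|\Sigma-\Sigma'|^2+\kappa|\Sigma'|^2+C'\iota .
\end{equation}
Now let $|\Sigma'|\le L$ and $|\Sigma-\Sigma'|\le L\delta$. Put $\rho=\eps^4$ and $\mathsf n^2=|Q|^2+|Q'|^2$. Apply \eqref{eq:Dall} with $\sigma+\rho Q$ and $\sigma'-\rho Q'$ in place of $\sigma$ and $\sigma'$. This replacement increases $D$ by at least
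\[
\rho\mathsf n^2-C\lambda(\rho\mathsf n+\rho^2\mathsf n^2).
\]
The right side of \eqref{eq:Dall} becomes at most
\[
6\lambda|\Sigma-\Sigma'|^2+2\kappa|\Sigma'|^2+C\lambda\rho^2\mathsf n^2+C'\iota .
\]
For small $\eps$ we have $C\lambda\rho\le\frac18$ and $\rho\lambda^2\le\eps\le\phi$. Young's inequality and \eqref{eq:phi} therefore give
\begin{equation}\label{eq:gain}
D(\Sigma,\Sigma')\le C\phi-\tfrac12\eps^4\mathsf n^2+C'\iota .
\end{equation}

\textbf{Step 4: The contradiction.} The maximum is global in all variables, including $k$. A jump shifts $\eta$ and $\eta'$ by the same bounded vector. Hence, for all $e,\xi,\xi'$,
\[
\psi(e,x+\xi)-y-p\cdot\xi-\psi'(e,x'+\xi')+y'+p'\cdot\xi'\le\lambda|\xi-\xi'|^2+\kappa|\xi'|^2+\phi+C'\iota .
\]
So the jump part of $\cM(x,J;x',J')$ is at most $C\phi+C'\iota$. By \eqref{eq:phi} and \eqref{eq:first}, the same bound holds for
\[
L\big(|x-x'|+|y-y'|+|z-z'|+|p|\delta+|p-p'|\big).
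\]
Together with \eqref{eq:gain} and \eqref{eq:structure}, this gives
\[
\tfrac12\tr(B-B')+G(x,J)-G(x',J')\le C\phi-\tfrac12\eps^4\mathsf n^2+C'\iota .
\]
Subtracting the two inequalities of Step 1, we obtain
\[
\ell\phi\le C\phi-\tfrac12\eps^4\mathsf n^2+C'\iota+C\eps^5\big(1+|x|^2+|x'|^2+\lambda^2+\mathsf n^2\big)\le C\phi+C'\iota
\]
for small $\eps$. Fix $\ell$ to be this last constant $C$ plus one. Then $\eps\le\phi\le C'\iota$, which is false for small $\iota$. This completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AGLM} L.~Alvarez, F.~Guichard, P.-L.~Lions and J.-M.~Morel, \emph{Axioms and fundamental equations of image processing}, Arch. Rational Mech. Anal., 123 (1993), pp.~199--257.

\bibitem{BS} G.~Barles and P.~E.~Souganidis, \emph{Convergence of approximation schemes for fully nonlinear second order equations}, Asymptotic Anal., 4 (1991), pp.~271--283.

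\bibitem{Bit} S.~Biton, \emph{Nonlinear monotone semigroups and viscosity solutions}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire, 18 (2001), pp.~383--402.

\bibitem{Coh} S.~N.~Cohen, \emph{Representing filtration consistent nonlinear expectations as $g$-expectations in general probability spaces}, Stochastic Process. Appl., 122 (2012), pp.~1601--1626.

\bibitem{CHMP} F.~Coquet, Y.~Hu, J.~M\'emin and S.~Peng, \emph{Filtration-consistent nonlinear expectations and related $g$-expectations}, Probab. Theory Related Fields, 123 (2002), pp.~1--27.

\bibitem{CIL} M.~G.~Crandall, H.~Ishii and P.-L.~Lions, \emph{User's guide to viscosity solutions of second order partial differential equations}, Bull. Amer. Math. Soc., 27 (1992), pp.~1--67.

\bibitem{ES} L.~C.~Evans and P.~E.~Souganidis, \emph{Differential games and representation formulas for solutions of Hamilton--Jacobi--Isaacs equations}, Indiana Univ. Math. J., 33 (1984), pp.~773--797.

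\bibitem{FS} W.~H.~Fleming and P.~E.~Souganidis, \emph{On the existence of value functions of two-player, zero-sum stochastic differential games}, Indiana Univ. Math. J., 38 (1989), pp.~293--314.

\bibitem{GS} N.~Guillen and R.~W.~Schwab, \emph{Min--max formulas for nonlocal elliptic operators}, Calc. Var. Partial Differential Equations, 58 (2019).

\bibitem{Kat} M.~A.~Katsoulakis, \emph{A representation formula and regularizing properties for viscosity solutions of second-order fully nonlinear degenerate parabolic equations}, Nonlinear Anal., 24 (1995), pp.~147--158.

\bibitem{Kob} M.~Kobylanski, \emph{Backward stochastic differential equations and partial differential equations with quadratic growth}, Ann. Probab., 28 (2000), pp.~558--602.

\bibitem{Le} K.~L\^e, \emph{A stochastic sewing lemma and applications}, Electron. J. Probab., 25 (2020).

\bibitem{LM} D.~Liang and Q.~Meng, \emph{Viscosity solutions of stochastic Hamilton--Jacobi--Bellman equations with jumps}, arXiv:2605.20593, 2026.

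\bibitem{LN} P.-L.~Lions and M.~Nisio, \emph{A uniqueness result for the semigroup associated with the Hamilton--Jacobi--Bellman operator}, Proc. Japan Acad. Ser. A, 58 (1982), pp.~273--276.

\bibitem{MDST} Q.~Meng, Y.~Dong, Y.~Shen and S.~Tang, \emph{Optimal controls of stochastic differential equations with jumps and random coefficients: Stochastic Hamilton--Jacobi--Bellman equations with jumps}, Appl. Math. Optim., 87 (2023); arXiv:2011.04211.

\bibitem{P92} S.~Peng, \emph{Stochastic Hamilton--Jacobi--Bellman equations}, SIAM J. Control Optim., 30 (1992), pp.~284--304.

\bibitem{P97} S.~Peng, \emph{BSDE and stochastic optimizations}, in Topics in Stochastic Analysis, Science Press, Beijing, 1997 (in Chinese).

\bibitem{P04} S.~Peng, \emph{Dynamical evaluations}, C. R. Math. Acad. Sci. Paris, 339 (2004), pp.~585--589.

\bibitem{Q18} J.~Qiu, \emph{Viscosity solutions of stochastic Hamilton--Jacobi--Bellman equations}, SIAM J. Control Optim., 56 (2018), pp.~3708--3730.

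\bibitem{Q26} J.~Qiu, \emph{Existence and uniqueness of viscosity solutions for stochastic Hamilton--Jacobi--Bellman equations}, arXiv:2610.10806, 2026.

\bibitem{QZ} J.~Qiu and J.~Zhang, \emph{Stochastic differential games with random coefficients and stochastic Hamilton--Jacobi--Bellman--Isaacs equations}, Ann. Appl. Probab., 33 (2023), pp.~889--930.

\bibitem{QS} M.-C.~Quenez and A.~Sulem, \emph{BSDEs with jumps, optimization and applications to dynamic risk measures}, Stochastic Process. Appl., 123 (2013), pp.~3328--3357.

\bibitem{RT} Z.~Ren and X.~Tan, \emph{On the convergence of monotone schemes for path-dependent PDEs}, Stochastic Process. Appl., 127 (2017), pp.~1738--1762.

\bibitem{Roy} M.~Royer, \emph{Backward stochastic differential equations with jumps and related non-linear expectations}, Stochastic Process. Appl., 116 (2006), pp.~1358--1376.

\bibitem{You} L.~C.~Young, \emph{An inequality of the H\"older type, connected with Stieltjes integration}, Acta Math., 67 (1936), pp.~251--282.

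\end{thebibliography}

\end{document}
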